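# Distribution-free identification of a memoryless cascade system and the prior knowledge it requires

Claude

*Autonomous unpublished manuscript*

A nearest neighbour and kernel procedure is given for the second submodel of a memoryless cascade. Let the first output have a moment of order $r>1$ and let the second be integrable. The procedure is strongly consistent almost everywhere, without densities, continuity or invertibility, if a majorant of the Lusin modulus of the first characteristic is known. For $r>2$ it is enough to know the power of the first noise instead. On a union of classes given by moduli of continuity, a consistent procedure exists if and only if the moduli have a common majorant.

## 1. Introduction and preliminaries

We consider two memoryless subsystems, connected in series and disturbed by noise. The first has input $U\in R^p$ and output $X\in R^q$. The second is driven by the first and by an external input $V\in R^s$, and has output $Y$. We take $Y$ scalar, since a vector can be treated by coordinates. By a *system* we mean the distribution of $(U,V,X,Y)$. It is unknown, and we observe independent copies $(U_i,V_i,X_i,Y_i)$, $i=1,\dots,n$. Put

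$$\Phi(u)=E\{X|U=u\},\qquad \Psi(u,v)=E\{Y|U=u,V=v\}.$$

Submodel $M1$ produces $\xi=\Phi(u)$, and submodel $M2$ receives $z=(\xi,v)$. Let $Z=(\Phi(U),V)$ have distribution $\nu$ with support $S$. Given $M1$, the least squares choice of $M2$ is

$$\Gamma(z)=E\{Y|Z=z\}. \tag{1.1}$$

If $\Phi$ is one-to-one on a Borel set of probability one, then $\Gamma(\xi,v)=\Psi(\Phi^{-1}(\xi),v)$.

Greblicki and Krzyżak (1979, Theorem 7) estimated $\Gamma$ by pseudo-inversion of a kernel estimate and proved pointwise convergence in probability. They assumed compact ranges of the inputs, input densities bounded away from zero, and second moments of the outputs. They also made three structural assumptions: $\Phi$ is continuous, $\Phi$ is invertible, and $\Psi$ is continuous. Later work, discussed in Section 3, gives rates under smoothness conditions. We ask what is needed for consistency itself, and obtain the following answers.

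1. With compactly supported inputs and the three structural assumptions, convergence can be made uniform and almost sure. No densities are needed, and output moments of any order $r>1$ suffice (Theorem 2).

2. Compactness and all three structural assumptions can be removed, with almost sure convergence almost everywhere, if $E\|X\|^r<\infty$, $E|Y|<\infty$ and one piece of prior knowledge is available. This may be an arbitrarily slowly vanishing majorant of the modulus in Definition 2 or, when $r>2$, the single number $E\|X-\Phi(U)\|^2$ (Theorem 4).

3. Without prior knowledge, no procedure is consistent if just one structural assumption is removed. For the continuity of $\Psi$ this requires $p\ge2$ (Theorem 5). Theorem 7 determines exactly which families of moduli of continuity make identification possible.

To our knowledge, neither the impossibility nor this characterization has been established before.

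**Definition 1**
A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at zero. A function $g$ on a cube belongs to $H^\omega$ if $\|g(u)-g(u')\|\le C\omega(\|u-u'\|)$ for some $C$. A family $\Omega$ of moduli *has a majorant* if there is a modulus $\omega^*$ such that $\omega(t)=O(\omega^*(t))$ as $t\to0$, for every $\omega\in\Omega$. The constants may depend on $\omega$.

**Definition 2**
The *Lusin modulus* $\lambda(t)$ of a system is the infimum of those $\varepsilon>0$ for which there is a Borel set $A\subset\{\|u\|\le1/t\}$ such that $P\{U\notin A\}\le\varepsilon$ and

$$\|\Phi(u)-\Phi(u')\|\le\varepsilon\quad\text{for all }u,u'\in A\text{ with }\|u-u'\|\le t.$$

By Lusin's theorem, $\lambda(t)\to0$ as $t\to0$ for every system. If $U$ lies in a cube and $\Phi\in H^\omega$, then $\lambda=O(\omega)$. The condition $\lambda=O(\omega)$ also admits discontinuous $\Phi$ and unbounded $U$.

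**Definition 3**
An *estimate* is a sequence $\Gamma_n(z)$ of Borel functions of $z$ and the observations. It is *weakly consistent* for a system if $\Gamma_n(Z)-\Gamma(Z)\to0$ in probability, where $Z$ is independent of the observations. It is *strongly consistent* if, almost surely (a.s.), $\Gamma_n(z)\to\Gamma(z)$ for $\nu$-almost all $z$.

Convergence in probability at $\nu$-almost every point implies weak consistency. Our negative results therefore also exclude the kind of convergence obtained by Greblicki and Krzyżak.

Besides Hoeffding's inequality and Baire's theorem we use two standard facts.

**(F1)** Closed balls in $R^d$ cut out at most $(n+1)^{d+2}$ subsets of $n$ points. For independent identically distributed vectors in $R^d\times R$, the frequencies of the sets (ball)$\times$(interval) differ from their probabilities by $O(\sqrt{\log n/n})$, uniformly, a.s. (Vapnik and Chervonenkis 1971).

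**(F2)** Let $\nu$ be a probability measure on $R^d$ and $g\in L^1(\nu)$. For $\nu$-almost all $z$, the $\nu$-averages of $g$ over closed balls centred at $z$ tend to $g(z)$ as the radius tends to zero. If $g\in L^r(\nu)$, $r>1$, the supremum over all radii of the averages of $|g|$ belongs to $L^r(\nu)$ (Mattila 1995, Chapter 2).

## 2. Submodel $M1$

Fix $r>1$ and integers $1\le k=k(n)\le n$. Put

$$\beta_n=n^{-(r-1)/(2r)}\sqrt{\log n},\qquad \kappa_n=k/n,\qquad \eta_n=\beta_n/\kappa_n,\qquad t_n=\kappa_n^{1/(2p+1)}.$$

In Sections 2–4 we assume that

$$E\|X\|^r<\infty,\qquad \kappa_n\to0,\qquad \eta_n\to0. \tag{2.1}$$

For example, $k\sim n/\log n$ serves for every $r$.

Let $\mathcal N(u)$ consist of the indices of the $k$ points among $U_1,\dots,U_n$ nearest to $u$, with ties broken by index. Define

$$\Phi_n(u)=\frac1k\sum_{j\in\mathcal N(u)}X_j,\qquad \bar\Phi_n(u)=\frac1k\sum_{j\in\mathcal N(u)}\Phi(U_j).$$

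The first is the nearest neighbour estimate of $\Phi$. Its universal consistency is due to Stone (1977), whose cone argument we use below, and its uniform convergence was studied by Devroye (1978). We need bounds on

$$\Delta_n=\frac1n\sum_{i=1}^n\|\Phi_n(U_i)-\Phi(U_i)\|.$$

**Lemma 1**
Let $(W_i,e_i)$ be independent and identically distributed, with $E\{e_1|W_1\}=0$ and $E|e_1|^r<\infty$. Let $\mathcal W_n\subset[-1,1]^n$ be a set of at most polynomially many vectors, determined measurably by $W_1,\dots,W_n$. Then

$$\max_{w\in\mathcal W_n}\Big|\frac1n\sum_{i=1}^nw_ie_i\Big|=O(\beta_n)\quad\text{a.s.}$$

*Proof.* Put $L=n^{1/(2r)}$ and $e_i'=e_i1_{\{|e_i|\le L\}}-E\{e_i1_{\{|e_i|\le L\}}|W_i\}$. Then

$$|e_i-e_i'|\le L^{1-r}\big(|e_i|^r+E\{|e_i|^r|W_i\}\big).$$

By the strong law of large numbers, the average of these differences is $O(L^{1-r})=O(\beta_n)$ a.s.

Given the $W_i$, the $e_i'$ are independent, centred, and confined to intervals of length $2L$. Since $\beta_n=L\sqrt{\log n/n}$, Hoeffding's inequality bounds the conditional probability of $|n^{-1}\sum w_ie_i'|>a\beta_n$ by $2n^{-a^2/2}$. Take $a$ large, sum over $w$, and apply the Borel–Cantelli lemma. □

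Applying the lemma to the coordinates of $X_i-\Phi(U_i)$, with the indicators of the sets $\mathcal N(U_i)$ as weights, gives

$$\max_{i\le n}\|\Phi_n(U_i)-\bar\Phi_n(U_i)\|=O(\eta_n)\quad\text{a.s.} \tag{2.2}$$

**Theorem 1** (error of $\Phi_n$)
Under (2.1) the following hold a.s.

(a) $\Delta_n=O\big(\eta_n+(\lambda(t_n)+t_n)^{1-1/r}\big)$.

(b) If $p=1$ and $\Phi$ has bounded variation on the support of $U$, then $\Delta_n=O(\eta_n+\kappa_n)$.

(c) Let $r>2$, $\sigma^2=E\|X-\Phi(U)\|^2$ and $R_n=n^{-1}\sum_i\|X_i-\Phi_n(U_i)\|^2$. Then $R_n\to\sigma^2$ and

$$\Delta_n^2=O\big(|R_n-\sigma^2|+\eta_n+1/\log n\big).$$

*Proof.* There is a constant $C_p$ such that, for every $j$,

$$\#\{i:\ j\in\mathcal N(U_i),\ U_i\ne U_j\}\le C_pk. \tag{2.3}$$

To see this, cover $R^p$ by $C_p$ cones with vertex $U_j$, in each of which all angles are less than $\pi/3$. Among the points counted in (2.3) that lie in one cone, take one farthest from $U_j$. All of these points are strictly closer to it than $U_j$ is. Hence there are fewer than $k$ of them.

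Put $d_{ij}=\|\Phi(U_j)-\Phi(U_i)\|$ and $\theta_i=\bar\Phi_n(U_i)-\Phi(U_i)$. Let $\langle\cdot\rangle$ denote the average over the $nk$ pairs $(i,j)$ with $j\in\mathcal N(U_i)$. Since $d_{ij}=0$ when $U_i=U_j$, (2.3) gives

$$\frac1n\sum_i\|\theta_i\|^r\le\langle d^r\rangle\le\frac{2^{r-1}(1+C_p)}n\sum_i\|\Phi(U_i)\|^r=O(1). \tag{2.4}$$

Moreover $n^{-1}\sum\|\theta_i\|\le\langle d\rangle$, so $\Delta_n\le\langle d\rangle+O(\eta_n)$ by (2.2).

(a) Let $t=t_n$ and $\varepsilon=\lambda(t)+t$, and take $A$ from Definition 2. For large $n$ we have $t\ge\kappa_n\ge\sqrt{\log n/n}$. By Hoeffding's inequality and the Borel–Cantelli lemma, $O(n\varepsilon)$ of the $U_i$ lie outside $A$.

Divide $A$ into $O(t^{-2p})$ cells of diameter at most $t$. Call a cell sparse if it contains fewer than $k$ sample points. Sparse cells contain together $O(kt^{-2p})=O(nt)$ points. A point in any other cell has all its $k$ neighbours within distance $t$.

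Thus $d_{ij}>\varepsilon$ is possible only if $U_i\notin A$, or $U_i$ is in a sparse cell, or $U_j\notin A$ and $U_j\ne U_i$. By (2.3), the proportion of such pairs is $O(\varepsilon)$. Hölder's inequality and (2.4) give $\langle d\rangle\le\varepsilon+O(\varepsilon^{1-1/r})$.

(b) Order the sample as $U_{(1)}\le\dots\le U_{(n)}$. The neighbours of $U_{(a)}$ lie between $U_{(a-k)}$ and $U_{(a+k)}$, with indices truncated to $1,\dots,n$. Bound the corresponding $d_{ij}$ by the sum of the increments $\|\Phi(U_{(l+1)})-\Phi(U_{(l)})\|$ over this range. Each increment is used for at most $2k$ values of $a$. Hence $\langle d\rangle$ is at most $2\kappa_n$ times the variation of $\Phi$.

(c) Put $e_i=X_i-\Phi(U_i)$. By (2.2) and (2.4),

$$R_n=\frac1n\sum\|e_i\|^2+\frac1n\sum\|\theta_i\|^2-\frac2n\sum\theta_i\cdot e_i+O(\eta_n).$$

Lemma 1, with exponent $r/2$, shows that the first term is $\sigma^2+O(1/\log n)$.

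In the third term the $\theta_i$ depend only on $U_1,\dots,U_n$. Put $L=\beta_n^{-1/2}$. The indices with $\|\theta_i\|\le L$ contribute $O(L\beta_n)$, by Lemma 1. The others contribute at most

$$\frac{2L^{2-r}}n\sum\|\theta_i\|^{r-1}\|e_i\|=O(L^{2-r}),$$

by Hölder's inequality and (2.4). Therefore

$$R_n-\sigma^2=\frac1n\sum\|\theta_i\|^2+O(\eta_n+1/\log n).$$

Together with (2.2) this gives the bound on $\Delta_n^2$. Finally, $n^{-1}\sum\|\theta_i\|\to0$ by the proof of (a). Interpolation with (2.4) yields $n^{-1}\sum\|\theta_i\|^2\to0$, so $R_n\to\sigma^2$. □

## 3. Estimate of $\Gamma$

Choose positive numbers $\varepsilon_n$, which may depend on the observations, such that

$$\varepsilon_n\to0,\qquad \eta_n=O(\varepsilon_n)\quad\text{a.s.} \tag{3.1}$$

Then choose $h=h(n)\in(0,1)$ and $T=T(n)>0$ such that

$$h\to0,\qquad T\varepsilon_n/h^2\to0,\qquad hT^{r-1}\to\infty\quad\text{a.s.} \tag{3.2}$$

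In particular $T\to\infty$. Whenever $\varepsilon_n<1$ one can take $T=\varepsilon_n^{-1/2}$ and $h=\varepsilon_n^a$, where $0<a<\min(1/4,(r-1)/2)$.

Let $\hat Z_i=(\Phi_n(U_i),V_i)$, $[y]_T=\max(-T,\min(y,T))$ and

$$K(x)=\max(1-\|x\|,0)=\int_0^11_{\{\|x\|\le a\}}\,da. \tag{3.3}$$

Put

$$f_n(z,\rho)=\frac1n\sum_{i=1}^nK\Big(\frac{z-\hat Z_i}\rho\Big),\qquad g_n(z,\rho)=\frac1n\sum_{i=1}^n[Y_i]_T\,K\Big(\frac{z-\hat Z_i}\rho\Big).$$

Let $\rho_n(z)$ be the smallest $\rho\ge h$ for which $f_n(z,\rho)\ge h$. It exists because $f_n$ is continuous and non-decreasing in $\rho$, with limit one. Our estimate is

$$\Gamma_n(z)=\frac{g_n(z,\rho_n(z))}{f_n(z,\rho_n(z))}. \tag{3.4}$$

No inversion has to be computed.

Estimate (3.4) is a regression on generated covariates. Mammen, Rothe and Schienle (2012) derived expansions and rates for local linear estimates of this kind, and Wu et al. (2026) studied bias-corrected versions. Their local smoothing results assume that the generated covariate has a regular density bounded away from zero and that the target is twice differentiable. They also require the uniform error of the first stage to be of smaller order than the bandwidth. Okuno and Imaizumi (2021) obtained minimax rates, up to logarithms, for bi-Lipschitz regressions in the plane and their inverses. We use none of these regularity assumptions, and we do not obtain rates.

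The tolerance of smoothing to sufficiently small errors in the data is known. See Fromkorth and Kohler (2011) for least squares regression and Bott, Devroye and Kohler (2013) for densities. Our use of (F2) follows Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). For truncation of integrable outputs see Algoet and Györfi (1999).

**Theorem 2** (uniform consistency of $\Gamma_n$)
Let (2.1), (3.1) and (3.2) hold, and let $E|Y|^r<\infty$. Suppose that $(U,V)$ has compact support $D$, that $\Phi$ is continuous on the support of $U$, and that $\Psi$ is continuous on $D$. Suppose also that, for points of $D$,

$$\Phi(u)=\Phi(u')\quad\text{implies}\quad\Psi(u,v)=\Psi(u',v). \tag{3.5}$$

Then $\Gamma$ has a continuous version on $S=\{(\Phi(u),v):(u,v)\in D\}$, and

$$\sup_{z\in S}|\Gamma_n(z)-\Gamma(z)|\to0\quad\text{a.s.}$$

*Proof.* The map $(u,v)\mapsto(\Phi(u),v)$ of the compact set $D$ onto $S$ is continuous, and hence is a quotient map. By (3.5), $\Psi(u,v)=\Gamma(\Phi(u),v)$ for a continuous function $\Gamma$, which is a version of (1.1).

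Consider a sample from a distribution with compact support, and fix $\delta>0$. There is $c>0$ such that, a.s. for large $n$, every ball of radius $\delta$ centred in the support contains at least $cn$ sample points. This follows from the strong law, applied to a finite cover by balls of radius $\delta/2$ centred in the support.

For the sample $U_i$, this shows that the distances to the $k$ nearest neighbours tend to zero uniformly. By continuity of $\Phi$ and (2.2), $\max_i\|\hat Z_i-Z_i\|\to0$. For the sample $Z_i$, it then shows that $f_n(z,4\delta)\ge c/2$ for all $z\in S$ and large $n$. Hence $\sup_S\rho_n\to0$. Consequently, the $Z_i$ that receive positive weight in (3.4) approach $z$, uniformly in $z\in S$.

Put $e_i=Y_i-\Gamma(Z_i)$, so that $E\{e_i|U_i,V_i\}=0$. Uniformly on $S$,

$$|\Gamma_n(z)-\Gamma(z)|\le o(1)+\frac1{nh}\sum|Y_i-[Y_i]_T|+\frac1{nh}\Big|\sum e_iK\Big(\frac{z-\hat Z_i}{\rho_n(z)}\Big)\Big|.$$

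The second term is $O(T^{1-r}/h)$. In the third, replace $\hat Z_i$ by $(\bar\Phi_n(U_i),V_i)$. By (2.2) and the Lipschitz property of $K$, this changes it by $O(\eta_n/h^2)$.

The new points depend only on the inputs. By (3.3), the new vector of weights is, for every $z$ and $\rho$, an average of indicators of subsets cut out of these points by balls. By (F1) and Lemma 1, the resulting term is $O(\beta_n/h)$, uniformly in $z$ and $\rho$. All these bounds tend to zero by (3.1) and (3.2). □

**Remark 1**
One may take $\varepsilon_n=\eta_n$, so no modulus has to be known. Condition (3.5) holds whenever $\Phi$ is invertible. With $D$ the product of the ranges of the inputs, Theorem 2 gives a stronger conclusion than the theorem of Greblicki and Krzyżak under weaker conditions on the system, for the estimate (3.4) in place of theirs.

## 4. Submodel $M2$

We now remove compactness, continuity and condition (3.5).

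**Theorem 3** (pointwise consistency of $\Gamma_n$)
Let (2.1), (3.1) and (3.2) hold, let $E|Y|<\infty$, and suppose that $\Delta_n=O(\varepsilon_n)$ a.s. Then $\Gamma_n$ is strongly consistent. If $E|Y|^r<\infty$, then a.s. also

$$\int|\Gamma_n-\Gamma|^r\,d\nu\to0,$$

and $\Gamma_n(z)\to\Gamma(z)$ at every $z\in S$ at which the chosen version of $\Gamma$ is continuous.

*Proof.* Using a regular conditional distribution of $Y$ given $Z$, put, for non-random $T$ and $l$,

$$\Gamma^T(z)=E\{[Y]_T|Z=z\},\qquad \tau_l(z)=E\{|Y|1_{\{|Y|>l\}}|Z=z\}.$$

For $z\in S$ and $g\in L^1(\nu)$ let

$$f(z,\rho)=\int K\Big(\frac{z-x}\rho\Big)\nu(dx)>0,\qquad A_\rho g(z)=\frac1{f(z,\rho)}\int g(x)K\Big(\frac{z-x}\rho\Big)\nu(dx).$$

For $\rho\ge h$, replacing $\hat Z_i$ by $Z_i$ changes $f_n$ by at most $\Delta_n/h$ and $g_n$ by at most $T\Delta_n/h$. After this replacement we can apply (F1), by (3.3) and the identity

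$$[y]_T=\int_0^T(1_{\{y>a\}}-1_{\{y<-a\}})\,da.$$

The bound in (F1) holds for all balls and intervals at once, so random $T$ and $\rho$ are allowed. Since $\sqrt{\log n/n}\le\eta_n$, we get, a.s. and uniformly in $z\in S$ and $\rho\ge h$,

$$|f_n-f|=O(\varepsilon_n/h),\qquad |g_n-fA_\rho\Gamma^T|=O(T\varepsilon_n/h). \tag{4.1}$$

As $f_n(z,\rho_n(z))\ge h$ and $|A_\rho\Gamma^T|\le T$, it follows that

$$\sup_{z\in S}\big|\Gamma_n(z)-A_{\rho_n(z)}\Gamma^T(z)\big|=O(T\varepsilon_n/h^2)\to0. \tag{4.2}$$

For fixed $\delta>0$ and $z\in S$, (4.1) gives $f_n(z,\delta)\to f(z,\delta)>0$. Hence $\rho_n(z)\to0$ at every $z\in S$.

By (3.3), $A_\rho g(z)$ is a weighted mean of averages of $g$ over balls centred at $z$ with radii at most $\rho$. Apply (F2) to $\Gamma,\tau_1,\tau_2,\dots$, and note that $|\Gamma^T-\Gamma|\le\tau_l$ almost everywhere when $T\ge l$. By (4.2), outside a fixed $\nu$-null set,

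$$\limsup_n|\Gamma_n(z)-\Gamma(z)|\le\tau_l(z),\qquad l=1,2,\dots$$

Since $\tau_l\to0$ almost everywhere, strong consistency follows.

Let now $E|Y|^r<\infty$. By (4.2), $|\Gamma_n|\le1+\sup_\rho A_\rho\tau_0$ on $S$ for large $n$. This bound belongs to $L^r(\nu)$ by (F2), so dominated convergence gives the second assertion.

Finally, (4.1) gives $f(z,\rho_n(z))\ge h/2$ for large $n$. Therefore

$$\big|A_{\rho_n(z)}(\Gamma^T-\Gamma)(z)\big|\le2T^{1-r}E|Y|^r/h\to0.$$

At a point of continuity, $A_{\rho_n(z)}\Gamma(z)\to\Gamma(z)$, and (4.2) completes the proof. □

Theorems 1 and 3 together give our main positive result.

**Theorem 4** (distribution-free consistency of $\Gamma_n$)
Let (2.1) hold and let $E|Y|<\infty$. Assume one of the following.

(a) $\lambda=O(\omega)$ for a known modulus $\omega$, and $\varepsilon_n=\eta_n+\omega(t_n)^{1-1/r}$.

(b) $p=1$, $\Phi$ has bounded variation on the support of $U$, and $\varepsilon_n=\eta_n+\kappa_n$.

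(c) $r>2$, the number $\sigma^2=E\|X-\Phi(U)\|^2$ is known, and $\varepsilon_n=(|R_n-\sigma^2|+\eta_n+1/\log n)^{1/2}$.

If $h$ and $T$ satisfy (3.2), then $\Gamma_n$ is strongly consistent. If $E|Y|^r<\infty$, the other conclusions of Theorem 3 hold as well.

*Proof.* By concavity, $t=O(\omega(t))$ as $t\to0$. In each case Theorem 1 therefore gives (3.1) and $\Delta_n=O(\varepsilon_n)$. Apply Theorem 3. □

## 5. Systems that cannot be identified

Every system has $\lambda(t)\to0$, and so satisfies $\lambda=O(\omega)$ for some modulus. We now show that no procedure can do without knowledge of this modulus, or some substitute for it.

The closest earlier result known to us is that of Bott, Devroye and Kohler (2013). They showed that a distribution cannot be estimated in total variation from data subject to arbitrary errors of vanishing average size. Here the observations are independent copies from a fixed system, and the procedure sees all of them. Our averaging over random perturbations resembles the argument of Barber (2020) for distribution-free confidence intervals. Topological conditions for the existence of consistent estimates go back to Le Cam and Schwartz (1960).

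From now on $q=p$. In this section $U$ and $V$ are independent and uniform on $[0,1]^p$ and $[0,1]^s$. Let $\mathcal B$ be the open unit ball of $C[0,1]$ in the supremum norm. For $\varphi\in\mathcal B$ and $c\in[0,1]$ we take

$$\Phi(u)=\big(b(u^{(1)})+\varphi(\pi(u))+c,\ u^{(2)},\dots,u^{(p)}\big),\qquad Y=\Psi(U). \tag{5.1}$$

The functions $b,\pi,\Psi$ and two sets $G,G'\subset[0,1]$ are given by one of the following examples.

*Example 1* ($p\ge1$). Let $\pi(u)=\min(2u^{(1)},1)$, $\Psi(u)=u^{(1)}$, $G=[0,1/4]$, $G'=(1/2,1]$ and

$$b(x)=\begin{cases}12(1/2-x),&x\le1/2,\\ 20(x-1/2),&x>1/2.\end{cases}$$

*Example 2* ($p\ge2$). Let $G\subset[1/4,3/4]$ be compact, nowhere dense and of measure $1/4$, and let $G'=[0,1]\setminus G$. Put $\pi(u)=u^{(2)}$ and $\Psi(u)=1_{G'}(u^{(1)})$. Let $b(x)$ be the measure of $G'\cap[0,x]$. Then $b$ is strictly increasing, so $\Phi$ is a homeomorphism onto its image.

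In both examples $b$ and $\pi$ are Lipschitz and $G$ has measure $1/4$. Moreover $\Psi\le1/4$ when $u^{(1)}\in G$, and $\Psi\ge1/2$ when $u^{(1)}\in G'$.

Only the first coordinate of $X$ is disturbed. The symbols $\zeta,\zeta',\zeta_j$ denote independent variables, uniform on $[-1,1]$ and independent of the inputs. We allow either of two noises, with a parameter $\delta\in[0,1/4]$.

*Additive noise.* Here $X^{(1)}=\Phi^{(1)}(U)+\zeta'+\delta\zeta1_{\{\pi(U)<1\}}$. In Example 2 this noise is independent of the inputs.

*Two-point noise.* Here $X^{(1)}=\pm(12+\Psi(U))$. Given the inputs, the plus sign has probability $1/2+\Phi^{(1)}(U)/(24+2\Psi(U))$. The parameter $\delta$ has no effect. Since $Y=|X^{(1)}|-12$, the input $U$ acts on $Y$ only through $X$.

Let $L_\delta(u,x)$ be the distribution of $X^{(1)}$ given $U=u$, when $\Phi^{(1)}(u)=x$. For both noises, whenever the means involved lie in $[-12,12]$,

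$$d_{TV}\big(L_0(u,x),L_0(u,x')\big)\le|x-x'|, \tag{5.2}$$

$$L_\delta(u,x)=E\,L_0\big(u,\,x+\delta\zeta1_{\{\pi(u)<1\}}\big). \tag{5.3}$$

Here $d_{TV}$ is the total variation distance. For two-point noise, (5.3) holds because $L_0(u,x)$ is affine in $x$.

Call $\varphi$ *regular* if $\Phi$ is one-to-one on a Borel set of full measure. This does not depend on $c$, and it implies $\Gamma(Z)=\Psi(U)$ a.s. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. The next lemma rests on a familiar property of typical continuous functions.

**Lemma 2**
In each example, the functions $\varphi\in\mathcal B$ that are not regular form a meagre set.

*Proof.* Only Example 1 needs an argument. Let $O_m$ be the set of $g\in C[0,1]$ for which there are finitely many disjoint closed intervals with the following properties. Each is shorter than $1/m$, and their total length exceeds $1-2^{-m}$. Their images under $g$ are disjoint and have total length less than $2^{-m}$.

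The set $O_m$ is open. It is dense, since any continuous function can be approximated by one that takes distinct constant values on such intervals.

Let $g\in\bigcap O_m$, let $E_m$ be the union of the intervals at stage $m$, and put $E_\infty=\liminf E_m$. Then $E_\infty$ has full measure, $g$ is one-to-one on it, and $g(E_\infty)$ is contained in the null set $\liminf g(E_m)$.

Outside a meagre set of $\varphi$, this applies to $g(x)=b(x/2)+\varphi(x)$. Then $\Phi^{(1)}$, as a function of $u^{(1)}$, maps almost all of $[0,1/2]$ injectively into a Borel null set. On $(1/2,1]$ it is affine and increasing. Removing from $(1/2,1]$ the preimage of that null set leaves $\Phi$ one-to-one on a Borel set of full measure. □

**Theorem 5** (inconsistency for typical characteristics)
Fix either example, either noise, and any estimate $\Gamma_n$. Every $\varphi\in\mathcal B$ outside a meagre set is regular and has the following property: for some $c$ and $\delta$, the estimate is not weakly consistent for the system $(\varphi,c,\delta)$.

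*Proof.* Let $\mathcal D$ be the set of regular $\varphi$ for which the estimate is weakly consistent for all $c$ and $\delta$. By Lemma 2, it suffices to show that $\mathcal D$ is meagre.

Let $F_n(\varphi,c,\delta;z)$ be the probability that $\Gamma_n(z)<3/8$ when the observations come from the system $(\varphi,c,\delta)$. Write $Z_{\varphi,c}=(\Phi(U),V)$, with $\Phi$ as in (5.1), and put

$$a_n(\varphi)=\int_0^1E\big\{1_G(U^{(1)})\,F_n(\varphi,c,0;Z_{\varphi,c})\big\}\,dc. \tag{5.4}$$

For $\varphi\in\mathcal D$, consistency and dominated convergence give $a_n(\varphi)\to1/4$.

*Step 1: $a_n$ is continuous on $\mathcal B$.* Let $\|\varphi'-\varphi\|=\varepsilon$. Fix the inputs $(u,v)$ in (5.4) and put $w=\varphi'(\pi(u))-\varphi(\pi(u))$. Then $Z_{\varphi',c}=Z_{\varphi,c+w}$. If $c$ and $c+w$ both lie in $[0,1]$, (5.2) gives

$$|F_n(\varphi',c,0;z)-F_n(\varphi,c+w,0;z)|\le2n\varepsilon$$

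for every $z$. The unmatched part of each integral over $c$ lies between $0$ and $\varepsilon$. Thus $|a_n(\varphi')-a_n(\varphi)|\le(2n+1)\varepsilon$.

*Step 2: displacement of the argument.* Let $\mathbf e$ be the first unit vector. We claim that, for $\varphi\in\mathcal D$ and $0<\delta\le1/4$,

$$\tilde a_n(\varphi,\delta):=\int_0^1E\big\{1_G(U^{(1)})\,F_n(\varphi,c,\delta;Z_{\varphi,c}+\delta\zeta\mathbf e)\big\}\,dc\to0. \tag{5.5}$$

Fix $c$. Since $\Psi\ge1/2$ on $G'$, consistency gives

$$E\big\{1_{G'}(U^{(1)})\,F_n(\varphi,c,\delta;Z_{\varphi,c})\big\}\to0. \tag{5.6}$$

Condition on $U^{(2)},\dots,U^{(p)}$ and $V$. Restricted to the event $U^{(1)}\in G'$, the distribution of the first coordinate of $Z_{\varphi,c}$ has constant density on an interval $I$. In Example 1 the density is $1/20$ and $I=\varphi(1)+c+[0,10]$. In Example 2 it is $1$ and $I=\varphi(U^{(2)})+c+[0,3/4]$.

When $U^{(1)}\in G$, this coordinate lies in $\varphi(1)+c+[1,8]$ in Example 1, and in $\varphi(U^{(2)})+c+[1/4,1/2]$ in Example 2. After $\delta\zeta$ is added, it still lies in $I$ and has density at most $1/(2\delta)$. The expectation in (5.5) is therefore at most $10/\delta$ times that in (5.6). Dominated convergence proves the claim.

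*Step 3: rapid oscillation acts as noise.* Let $\|\varphi\|+\delta<1$. Divide $[0,1]$ into $N$ equal cells. Let $\chi_j$ be continuous, take values in $[0,1]$, and vanish outside the interior of the $j$th cell. Let it equal one on a subinterval $I_j$ of length $(1-1/N)/N$. Put

$$\varphi_N=\varphi+\delta\sum_{j=1}^N\zeta_j\chi_j,$$

so that $\|\varphi_N-\varphi\|\le\delta$.

Consider the points $\pi(U_1),\dots,\pi(U_n),\pi(U)$. With probability at least $1-(n+1)^2/N$, those that differ from $1$ all lie in intervals $I_j$, with no two in the same interval. Condition on inputs with this property, and generate the observations from the system $(\varphi_N,c,0)$.

Different points then involve different variables $\zeta_j$, and points equal to $1$ involve none. By (5.3), after averaging over the $\zeta_j$, the observations have the same conditional distribution as under $(\varphi,c,\delta)$. If $U^{(1)}\in G$, then $\pi(U)<1$ a.s., and $Z_{\varphi_N,c}=Z_{\varphi,c}+\delta\zeta_j\mathbf e$ with a $\zeta_j$ that is independent of the observations. Consequently

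$$|E\,a_n(\varphi_N)-\tilde a_n(\varphi,\delta)|\le(n+1)^2/N. \tag{5.7}$$

*Step 4: conclusion.* The set $\mathcal D$ is the union of the sets

$$\mathcal D_m=\{\varphi\in\mathcal D:\ a_n(\varphi)\ge1/8\text{ for all }n\ge m\}.$$

Suppose that the closure of some $\mathcal D_m$ contains an open ball $O$. Then $O\subset\mathcal B$, and by Step 1, $a_n\ge1/8$ on $O$ for all $n\ge m$. Choose $\varphi\in\mathcal D_m\cap O$, and $0<\delta\le1/4$ such that the closed ball of radius $\delta$ about $\varphi$ lies in $O$.

Letting $N\to\infty$ in (5.7) gives $\tilde a_n(\varphi,\delta)\ge1/8$ for every $n\ge m$. This contradicts (5.5). Hence every $\mathcal D_m$ is nowhere dense. □

**Remark 2**
Theorem 5 settles the role of each structural assumption of Greblicki and Krzyżak.

- Invertibility cannot be removed, or even weakened to invertibility outside a null set. In Example 1, both $\Phi$ and $\Psi$ are continuous.
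- Continuity of $\Phi$ cannot be removed. In Example 1, redefine $\Phi(u)$ as $u+100\mathbf e$ on the exceptional null set. The system is unchanged and $\Phi$ becomes one-to-one everywhere.
- Continuity of $\Psi$ cannot be removed when $p\ge2$, by Example 2. For $p=q=1$, with $U$ ranging over a compact interval, a continuous invertible $\Phi$ is monotone. Theorem 4(b) then gives strong consistency without continuity of $\Psi$.

In Example 2 with additive noise, $\sigma^2=(1+\delta^2)/3$. By Theorem 4(c), disclosing this one number makes identification possible.

The moment condition on $X$ in Theorem 4(a) and (b) cannot be lowered to $r=1$. The proof uses rare large values, as in Bahadur and Savage (1956).

**Theorem 6** (a first moment does not suffice)
Let $p\ge1$, and take $b,\Psi,G,G'$ from Example 2. Let

$$X=(b(U^{(1)})+W,\ U^{(2)},\dots,U^{(p)}),\qquad Y=\Psi(U),$$

where $W$ is independent of the inputs and has a density $f$ with finite mean $m(f)$. No estimate is weakly consistent for all such $f$, although $\Phi$ is Lipschitz, one-to-one and known up to the constant $m(f)$.

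*Proof.* Suppose that such an estimate exists. The densities with finite mean form a complete space under the distance $\int(1+|x|)|f-f'|\,dx$. Write $f_c=f(\cdot-c)$. Define $F_n(f;z)$ and $Z_f$ as before, now for the system with density $f$, and put

$$a_n(f)=\int_0^1E\big\{1_G(U^{(1)})F_n(f_c;Z_{f_c})\big\}\,dc.$$

Then $a_n(f)\to1/4$ for every $f$. The substitution of Step 1, with $w=m(f')-m(f)$, gives

$$|a_n(f')-a_n(f)|\le|w|+n\int|f'-f_w|\,dx.$$

Translation is continuous in $L^1$, so $a_n$ is continuous. By Baire's theorem there are $n_0$, $f$ and $0<\delta\le1/4$ such that $a_n\ge1/8$, for all $n\ge n_0$, on the ball of radius $2\delta$ about $f$.

For $|w|\le\delta$, the density $(1-1/N)f+f_{Nw}/N$ has mean $m(f)+w$. Its distance from $f$ is at most $|w|+O(1/N)$, and its total variation distance from $f$ is at most $1/N$. Evaluating $a_n$ at this density and letting $N\to\infty$, we obtain

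$$\int_0^1E\big\{1_G(U^{(1)})F_n(f_c;Z_{f_c}+w\mathbf e)\big\}\,dc\ge1/8,\qquad n\ge n_0.$$

Average over $w=\delta\zeta$. By the argument of Step 2, with $I=m(f)+c+[0,3/4]$, the average tends to zero. This is a contradiction. □

## 6. A necessary and sufficient condition

To pass from Theorem 5 to smoothness classes we need one more lemma. Its construction is modelled on the description of meagre sets of sequences by blocks (Talagrand 1980).

**Lemma 3**
If a family $\Omega$ of moduli has no majorant, then $\mathcal B\cap\bigcup_{\omega\in\Omega}H^\omega$ is not meagre in $C[0,1]$.

*Proof.* Let $\mathcal F_1\subset\mathcal F_2\subset\dots$ be closed and nowhere dense. We shall find a member of the stated set outside their union.

Put $\delta_1=1/4$. Given $g_1,\dots,g_{j-1}$ and $\delta_j$, choose a Lipschitz function $g_j$ with $\|g_j\|\le\delta_j$ such that none of the functions

$$g_j+\sum_{i\in J}g_i,\qquad J\subset\{1,\dots,j-1\},$$

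belongs to $\mathcal F_j$. This is possible because Lipschitz functions are dense and only finitely many translates of $\mathcal F_j$ must be avoided. Then choose $0<\delta_{j+1}\le\delta_j/2$ so that all these functions are at distance greater than $2\delta_{j+1}$ from $\mathcal F_j$.

For an infinite set $J$ of positive integers, put $\varphi_J=\sum_{j\in J}g_j\in\mathcal B$. If $j\in J$, the terms with larger indices have total norm at most $2\delta_{j+1}$, so $\varphi_J\notin\mathcal F_j$. Since the sets $\mathcal F_j$ increase, $\varphi_J$ belongs to none of them.

Choose $x_j$ strictly decreasing to zero so that $g_j$ has Lipschitz constant at most $\delta_j/x_j$. For every modulus $\omega$, concavity and monotonicity give

$$|g_j(x)-g_j(y)|\le2\delta_j\min\Big(1,\frac{|x-y|}{x_j}\Big)\le\frac{2\delta_j}{\omega(x_j)}\,\omega(|x-y|). \tag{6.1}$$

The function $\omega^*(t)=\sum_j\delta_j\min(1,t/x_{j+1})$ is a modulus, and $\omega^*\ge\delta_j$ on $[x_{j+1},x_j]$. Thus $\omega(x_j)=O(\delta_j)$ implies $\omega=O(\omega^*)$. Since $\Omega$ has no majorant, the sequence $\omega(x_j)/\delta_j$ is unbounded for some $\omega\in\Omega$. Choose an infinite $J$ with $\sum_{j\in J}\delta_j/\omega(x_j)<\infty$. By (6.1), $\varphi_J\in H^\omega$. □

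**Theorem 7** (existence of a consistent estimate of $M2$)
Let $q=p$ and $r>1$, and let $\Omega$ be any family of moduli. The following are equivalent.

(i) $\Omega$ has a majorant.

(ii) There is an estimate that is strongly consistent for all systems with $E\|X\|^r<\infty$, $E|Y|<\infty$ and $\lambda=O(\omega)$ for some $\omega\in\Omega$.

(iii) There is an estimate that is weakly consistent for all systems with independent uniform inputs, bounded $X$, $Y=U^{(1)}$, and $\Phi\in\bigcup_{\omega\in\Omega}H^\omega$ one-to-one outside a null set.

If $p\ge2$, these are also equivalent to the following.

(iv) There is an estimate that is weakly consistent for all systems with independent uniform inputs, bounded outputs, and $\Phi\in\bigcup_{\omega\in\Omega}H^\omega$ a homeomorphism onto its image.

When (i) holds, the estimate can be taken to be (3.4).

*Proof.* Theorem 4(a), applied with the majorant, shows that (i) implies (ii). The systems in (iii) and (iv) are among those in (ii), so (ii) implies both.

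Suppose that (i) fails, and take any estimate. By Lemma 3, some $\varphi\in\mathcal B\cap H^\omega$, with $\omega\in\Omega$, lies outside the meagre set of Theorem 5. The functions $b$ and $\pi$ are Lipschitz, $\omega(2t)\le2\omega(t)$, and $t=O(\omega(t))$. Hence the characteristic (5.1) belongs to $H^\omega$. For some $c$ and $\delta$ the estimate is not weakly consistent for this system. Example 1 thus contradicts (iii), and Example 2 contradicts (iv). □

**Remark 3**
The moduli $t^\alpha$, $0<\alpha\le1$, have a majorant, equal to $1/\log(1/t)$ near zero. One procedure therefore serves for all Hölder characteristics on a cube, whatever their exponents and constants, the distribution of the inputs, and the integrable output $Y$. The family of all moduli has no majorant, since $\sqrt{\omega^*}$ is a modulus whenever $\omega^*$ is.

## 7. Final remarks

Taking the coordinates of $U$ as $Y$ gives the corresponding results for estimating the inverse of a regression function. Taking $X$ binary, Theorem 4 applies to regression on a propensity score, as studied by Wu et al. (2026).

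When $\Phi$ is not one-to-one, $\Gamma$ is the best second submodel given the first submodel $\Phi$. We do not claim that this pair then minimizes the sum of the errors of both submodels. Theorem 7 characterizes prior knowledge expressed by moduli. Theorem 4(c) shows that knowledge of a different kind can also suffice, and we have not characterized all such kinds.

## References

ALGOET, P., and GYÖRFI, L., 1999, *J. multivar. Analysis*, **71**, 125.

BAHADUR, R. R., and SAVAGE, L. J., 1956, *Ann. math. Statist.*, **27**, 1115.

BARBER, R. F., 2020, *Electron. J. Statist.*, **14**, 3487.

BOTT, A.-K., DEVROYE, L., and KOHLER, M., 2013, *Electron. J. Statist.*, **7**, 2457.

DEVROYE, L., 1978, *I.E.E.E. Trans. Inf. Theory*, **24**, 142; 1981, *Ann. Statist.*, **9**, 1310.

FROMKORTH, A., and KOHLER, M., 2011, *J. statist. Plann. Inference*, **141**, 172.

GREBLICKI, W., and KRZYŻAK, A., 1979, *Int. J. Systems Sci.*, **10**, 1301.

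GREBLICKI, W., KRZYŻAK, A., and PAWLAK, M., 1984, *Ann. Statist.*, **12**, 1570.

LE CAM, L., and SCHWARTZ, L., 1960, *Ann. math. Statist.*, **31**, 140.

MAMMEN, E., ROTHE, C., and SCHIENLE, M., 2012, *Ann. Statist.*, **40**, 1132.

MATTILA, P., 1995, *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge University Press).

OKUNO, A., and IMAIZUMI, M., 2021, arXiv:2112.00213.

STONE, C. J., 1977, *Ann. Statist.*, **5**, 595.

TALAGRAND, M., 1980, *Studia Math.*, **67**, 13.

VAPNIK, V. N., and CHERVONENKIS, A. YA., 1971, *Theory Probab. Applic.*, **16**, 264.

WU, J., BONVINI, M., KENNEDY, E. H., BRAND, J. E., and XIE, Y., 2026, arXiv:2607.27685.
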